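# A Short Proof of the Greedy Joint Sparse Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blanchard, Cermak, Hanle, and Jing bounded the error of five greedy algorithms for joint sparse recovery in terms of asymmetric restricted isometry constants. We give a short, self-contained proof of their theorem, with the same hypotheses, convergence factors, and stability factors. The support set merged by CoSaMP always contains a set that iterative hard thresholding could select, so one estimate controls support identification for all five algorithms. Fitting signal and noise separately then removes the quadratic inequality from the analysis of the least squares step. The proof covers every fixed step size allowed by the hypotheses, and it closes two small gaps in the original derivation of the stability factors.**

***Index Terms*—Compressed sensing, joint sparsity, hard thresholding, CoSaMP, asymmetric restricted isometry property**

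## I. Introduction

### A. Recovery of Jointly Sparse Vectors

In the multiple measurement vector (MMV) problem, a known $m\times n$ matrix $A$ is applied to $l$ signals, the columns of a matrix $X$. One observes $Y=AX+E$, where $E$ is noise, and seeks to approximate the $k$ largest rows of $X$. The case $l=1$ is the single measurement vector (SMV) problem of compressed sensing.

Blanchard, Cermak, Hanle, and Jing [1] studied simultaneous versions of five SMV algorithms: Iterative Hard Thresholding (IHT) [2], Normalized IHT [3], Hard Thresholding Pursuit (HTP) and Normalized HTP [4], and Compressive Sampling Matching Pursuit (CoSaMP) [5]. Their main theorem states that, under an asymmetric restricted isometry property (ARIP), the error of each algorithm decays geometrically up to an explicit multiple of the noise level.

### B. Prior Art and Contributions

The proof in [1] adapts work of Foucart [4], [6], [7]. It uses six lemmas and a separate analysis for each of the three families of algorithms. The shortest comparable arguments known to us are for the SMV problem. They are those of Foucart and Rauhut [8, Thms. 6.18 and 6.27], together with the refinements for CoSaMP by Song, Xia, and Liu [9] and by Satpathi and Chakraborty [10]. Sharper thresholding estimates appear in [11], [12].

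These analyses share two laborious steps. One is an identification estimate specific to CoSaMP. The other bounds the least squares error by a root of a quadratic polynomial. The present article removes both. It contains:

- a set inclusion that replaces the identification estimate for CoSaMP (Lemma 3);
- a direct least squares estimate with a smaller noise term (Lemma 2);
- one proof for all five algorithms, with the constants printed in [1] (Appendix A).

The ingredients have precedents. Lemma 1 is Foucart's support comparison [4], [8], and its use for the pruning step of CoSaMP follows [9], [10]. Lemma 2 combines Foucart's noiseless estimate with the splitting of a least squares solution into signal and noise, which Needell and Tropp [5] use with a weaker bound on the signal part.

The observation behind Lemma 3 is that a thresholded gradient step is supported on the old support and the $k$ largest gradient entries outside it. Jain, Tewari, and Dhillon [13, Prop. 3] use this to compute a thresholding operator. Kyrillidis and Cevher [14, Sec. 4.1] use it to choose step sizes. They also give an identification bound shared by two low-rank algorithms [14, Lemma 6], but its constant is too large for our purpose. We have not seen the observation used to transfer the HTP estimate to CoSaMP.

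### C. Organization

Section II defines the algorithms and states the guarantees. Section III compares the proof with earlier ones. Appendix A gives the complete proof, which relies on no cited result.

## II. Recovery Guarantees

### A. Notation

Matrices are real or complex, $A^*$ is the conjugate transpose, and $\|\cdot\|$ is the Frobenius norm. The support $\operatorname{supp}(Z)$ indexes the nonzero rows of $Z$. For an index set $S$, the matrix $Z_{(S)}$ agrees with $Z$ on the rows in $S$ and is zero elsewhere, while $A_S$ consists of the columns of $A$ indexed by $S$.

A *top-$s$ set* of $Z$ indexes $s$ rows of $Z$ of largest $\ell_2$-norm. Ties may be broken arbitrarily. The least squares fit to data $B$ on an index set $Q$ is

$$\operatorname{Fit}(B,Q)=\arg\min\{\|B-AZ\|:\operatorname{supp}(Z)\subseteq Q\}.$$

### B. Greedy MMV Algorithms

The algorithms are those of [1], where the prefix S stands for "simultaneous." They start from $X^0=0$ and a top-$k$ set $T^0$ of $A^*Y$. In iteration $j\ge1$, write

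$$G^j=A^*(Y-AX^{j-1}),\qquad V^j=X^{j-1}+\omega^jG^j .$$

**Algorithm 1 (SIHT / SNIHT).** Choose a top-$k$ set $T^j$ of $V^j$ and put $X^j=V^j_{(T^j)}$.

**Algorithm 2 (SHTP / SNHTP).** Choose a top-$k$ set $T^j$ of $V^j$ and put $X^j=\operatorname{Fit}(Y,T^j)$.

**Algorithm 3 (SCoSaMP).** Choose a top-$2k$ set $S^j$ of $G^j$. Put $Q^j=T^{j-1}\cup S^j$ and $W^j=\operatorname{Fit}(Y,Q^j)$. Choose a top-$k$ set $T^j$ of $W^j$ and put $X^j=W^j_{(T^j)}$.

SIHT and SHTP use a fixed step size $\omega^j=\omega>0$. The normalized algorithms SNIHT and SNHTP use $\omega^j=\|Z\|^2/\|AZ\|^2$ with $Z=G^j_{(T^{j-1})}$.

### C. Sufficient Restricted Isometry Conditions

**Definition 1** (ARIP Constants [15])**.** *The constants $L_s$ and $U_s$ are the least nonnegative numbers such that*

$$(1-L_s)\|x\|_2^2\le\|Ax\|_2^2\le(1+U_s)\|x\|_2^2\tag{1}$$

*for every vector $x$ with at most $s$ nonzero entries. Set $R_s=\max\{L_s,U_s\}$.*

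Summing over columns extends (1) to matrices with at most $s$ nonzero rows. We assume $L_k<1$, which each condition in Table I implies. The normalized step size then satisfies

$$\frac1{1+U_k}\le\omega^j\le\frac1{1-L_k}.\tag{2}$$

Its defining quotient is $0/0$ when $G^j_{(T^{j-1})}=0$, as happens in SNHTP after every exact least squares step. In that case any value satisfying (2) may be used. This is also the only property of the normalized step used in the proofs of [1].

The conditions involve two nondecreasing functions of $s$:

$$\phi_\omega(s)=\max\{|1-\omega(1+U_s)|,\ |1-\omega(1-L_s)|\},\qquad \psi(s)=\frac{U_s+L_s}{1-L_k}.$$

**Table I.** The conditions, convergence factors, and stability factors of [1].

| Algorithm | Condition | $\mu$ | $\xi$ |
|---|---|---|---|
| SIHT | $2\phi_\omega(3k)<1$ | $2\phi_\omega(3k)$ | $2\omega\sqrt{1+U_{2k}}$ |
| SNIHT | $2U_{3k}+2L_{3k}+L_k<1$ | $2\psi(3k)$ | $\frac{2\sqrt{1+U_{2k}}}{1-L_k}$ |
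| SHTP | $\sqrt3\,\phi_\omega(3k)<1$ | $\sqrt{\frac{2\phi_\omega(3k)^2}{1-\phi_\omega(2k)^2}}$ | $\sqrt{\frac{2(1+U_{2k})}{1-\phi_\omega(2k)^2}}+\frac{\sqrt{1+U_k}}{(1-L_k)(1-\phi_\omega(2k))}$ |
| SNHTP | $\sqrt3U_{3k}+\sqrt3L_{3k}+L_k<1$ | $\sqrt{\frac{2\psi(3k)^2}{1-\psi(2k)^2}}$ | $\sqrt{\frac{2(1+U_{2k})}{1-\psi(2k)^2}}+\frac{\sqrt{1+U_k}}{(1-L_k)(1-\psi(2k))}$ |
| SCoSaMP | $\sqrt{\frac{5+\sqrt{73}}2}\,R_{4k}<1$ | $\sqrt{\frac{4R_{4k}^2(1+3R_{4k}^2)}{1-R_{4k}^2}}$ | $\sqrt{3(1+U_{3k})}+\sqrt{1+3R_{4k}^2}\left(\sqrt{\frac{2(1+U_{4k})}{1-R_{4k}^2}}+\sqrt{\frac{1+U_{3k}}{1-R_{4k}}}\right)$ |

**Theorem 1** (Joint Sparse Approximation [1, Thm. 1])**.** *Let $X$ be an $n\times l$ matrix with top-$k$ set $T$. Let $Y=AX+E$ and $\tilde E=AX_{(T^c)}+E$. If $A$ satisfies the condition in a row of Table I, then the iterates of that algorithm satisfy, for every $j\geq 0$,*

$$\|X^j-X_{(T)}\|\le\mu^j\|X_{(T)}\|+\frac{\xi}{1-\mu}\|\tilde E\|,\tag{3}$$

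*where $\mu<1$ and $\xi$ are given in the same row.*

**Corollary 1** (Exact Recovery)**.** *If in addition $E=0$ and $X$ has at most $k$ nonzero rows, then $\|X^j-X\|\le\mu^j\|X\|$. Once this bound is smaller than the norm of every nonzero row of $X$, we have $\operatorname{supp}(X)\subseteq\operatorname{supp}(X^j)$, with equality if $X$ has exactly $k$ nonzero rows.*

## III. Proof Comparison

### A. Steps Removed

*1) Identification in CoSaMP:* Earlier proofs compare the $2k$ largest gradient entries with the support of the current error and estimate both sides by restricted isometry. See [1, (60)–(66)], [8, Thm. 6.27], [9, Lemma 7], and [12, Lemma 3.3]. The short argument in [10] quotes this step from [9]. Lemma 3 replaces it with an inclusion that involves neither the signal, the noise, nor the ARIP constants.

*2) Least squares:* Let $a$ and $b$ be the errors on and off the fitted support. Earlier proofs derive $a\le\delta\sqrt{a^2+b^2}+c\|\tilde E\|$, square it, and estimate the larger root of a quadratic polynomial. See [1, (35)–(42), (52)–(54)], [10, (A.2)–(A.4)], and [12, Lemmas 3.1–3.2]. Lemma 2 first removes the noise by linearity. What remains is $a^2\le\delta^2(a^2+b^2)$, which only needs rearranging.

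*3) Thresholding:* Three separate arguments in [1] treat SIHT, support selection in SHTP, and pruning in SCoSaMP. Here all three are instances of Lemma 1. This economy can already be assembled from [8]–[10], and for IHT alone our argument is that of [8].

### B. Convergence and Stability Factors

At two points, the derivation in [1] does not reach the stability factors in its table. First, a factor $\omega^j$ on the noise is dropped between its equations (48) and (51), although a normalized step can exceed $1$. Second, its equation (54) yields $\sqrt{1+U_{3k}}/(1-R_{4k})$, whereas the table has the smaller quantity $\sqrt{(1+U_{3k})/(1-R_{4k})}$. The smaller noise term in Lemma 2 establishes the printed factors in both cases.

Theorem 2 below also gives somewhat more than Table I. For Algorithm 1, the factor $2$ becomes $\sqrt3$. For SCoSaMP, the auxiliary step size $\omega=2/(2+U_{4k}-L_{4k})$ gives $\delta=(U_{4k}+L_{4k})/(2+U_{4k}-L_{4k})$ in (9). The convergence factor there is below $1$ when $\delta<1/2$, that is, when $U_{4k}+3L_{4k}<2$. This is a rescaled MMV form of the condition $R_{4k}<1/2$ of [9]. We do not claim the sharper SMV thresholds of [12].

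## IV. Conclusion

All five algorithms select a set containing the $k$ largest rows of a gradient step. One estimate therefore bounds the part of the signal that any of them misses. Together with a direct bound on the least squares fit, it yields every row of the main theorem of [1].

## Appendix A: Proofs of the Recovery Guarantees

Write $\bar X=X_{(T)}$, $\epsilon=\|\tilde E\|$, and $d_j=\|X^j-\bar X\|$, so that $Y=A\bar X+\tilde E$. SCoSaMP has no step size, so for its analysis we define $V^j$ using any fixed $\omega^j=\omega>0$. Let $\varphi=\psi$ for the normalized algorithms and $\varphi=\phi_\omega$ for the other three.

### A. Technical Lemmas

For $s\ge k$,

$$1-\varphi(s)\le\omega^j(1-L_s)\le\omega^j(1+U_s)\le1+\varphi(s).\tag{4}$$

For a fixed step this follows from the definition of $\phi_\omega$. For a normalized step it follows from (2), because $\frac{1-L_s}{1+U_k}=1-\frac{U_k+L_s}{1+U_k}$ and $\frac{1+U_s}{1-L_k}=1+\frac{U_s+L_k}{1-L_k}$.

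If $|\Omega|\le s$, the eigenvalues of $A_\Omega^*A_\Omega$ lie in $[1-L_s,1+U_s]$. Hence, for every $D$ supported in $\Omega$,

$$\|(D-\omega^jA^*AD)_{(\Omega)}\|\le\varphi(s)\|D\|,\qquad \|(A^*\tilde E)_{(\Omega)}\|\le\sqrt{1+U_s}\,\epsilon.\tag{5}$$

**Lemma 1.** *Let $S$ be a top-$k$ set of a matrix $V$, let $Z$ be supported in $T$, and put $h=\|(V-Z)_{(S\cup T)}\|$. Then $\|Z_{(S^c)}\|\le\sqrt2\,h$ and $\|V_{(S)}-Z\|\le\sqrt3\,h$.*

*Proof:* The sets $T\setminus S$ and $S\setminus T$ have equal size, so $\|V_{(T\setminus S)}\|\le\|V_{(S\setminus T)}\|=\|(V-Z)_{(S\setminus T)}\|$. By the triangle inequality,

$$\|Z_{(S^c)}\|=\|Z_{(T\setminus S)}\|\le\|(V-Z)_{(T\setminus S)}\|+\|(V-Z)_{(S\setminus T)}\|\le\sqrt2\,h .$$

Consequently $\|V_{(S)}-Z\|^2=\|(V-Z)_{(S)}\|^2+\|Z_{(S^c)}\|^2\le3h^2$. ∎

**Lemma 2.** *If $|Q|\le q$ and $\delta=\varphi(q+k)<1$, then*

$$\|\operatorname{Fit}(Y,Q)-\bar X_{(Q)}\|\le t\,\|\bar X_{(Q^c)}\|+\nu,\qquad\text{where}\quad t=\frac{\delta}{\sqrt{1-\delta^2}},\quad \nu=\frac{\epsilon}{\sqrt{1-L_q}}.$$

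*Proof:* By (4), $L_q\le L_{q+k}<1$, so the fit is unique and linear in the data. The matrix to be bounded is therefore $D_{(Q)}+N$, where $D=\operatorname{Fit}(A\bar X,Q)-\bar X$ and $N=\operatorname{Fit}(\tilde E,Q)$. Since $AN$ is an orthogonal projection of $\tilde E$, (1) gives $\|N\|\le\nu$. The normal equations say that $(A^*AD)_{(Q)}=0$, so (5) with $\Omega=Q\cup T$ gives

$$\|D_{(Q)}\|^2\le\delta^2\|D\|^2=\delta^2\big(\|D_{(Q)}\|^2+\|\bar X_{(Q^c)}\|^2\big).$$

Thus $\|D_{(Q)}\|\le t\|\bar X_{(Q^c)}\|$. ∎

**Lemma 3.** *In Algorithm 3, the set $Q^j$ contains a top-$k$ set of $V^j$.*

*Proof:* Outside $T^{j-1}$ we have $V^j=\omega^jG^j$. So each row of $V^j$ indexed by $S^j\setminus T^{j-1}$ is at least as large as every row outside $Q^j$. There are at least $k$ such rows, so the $k$ largest rows within $Q^j$ form a top-$k$ set of $V^j$. ∎

### B. Algorithm Specific Bounds

**Theorem 2** (One Iteration)**.** *For $j\ge1$, put*

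$$p=\varphi(3k)\,d_{j-1}+\omega^j\sqrt{1+U_{2k}}\,\epsilon.\tag{6}$$

*(i) Algorithm 1 satisfies*

$$d_j\le\sqrt3\,p.\tag{7}$$

*(ii) If $\delta=\varphi(2k)\le1/\sqrt3$, then Algorithm 2 satisfies*

$$d_j\le\sqrt{\frac{2}{1-\delta^2}}\,\big(\varphi(3k)\,d_{j-1}+\epsilon\big)+\frac{\epsilon}{(1-\delta)\sqrt{1-L_k}}.\tag{8}$$

*(iii) If $\delta=\varphi(4k)<1$, then Algorithm 3 satisfies*

$$d_j\le\sqrt{\frac{2(1+2\delta^2)}{1-\delta^2}}\;p+\sqrt{\frac{3}{1-L_{3k}}}\;\epsilon.\tag{9}$$

*Proof:* Let $S$ be any top-$k$ set of $V^j$. With $D=X^{j-1}-\bar X$,

$$V^j-\bar X=(D-\omega^jA^*AD)+\omega^jA^*\tilde E .$$

Apply (5) to the first term on $S\cup T\cup T^{j-1}$ and to the second on $S\cup T$. This gives $\|(V^j-\bar X)_{(S\cup T)}\|\le p$. Lemma 1 now yields (i), as well as $\|\bar X_{(S^c)}\|\le\sqrt2\,p$.

Take $(Q,q)=(T^j,k)$ in Algorithm 2 and $(Q,q)=(Q^j,3k)$ in Algorithm 3. In both cases $Q$ contains a top-$k$ set of $V^j$, by definition or by Lemma 3. With $t$ and $\nu$ from Lemma 2, we obtain

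$$b:=\|\bar X_{(Q^c)}\|\le\sqrt2\,p,\qquad a:=\|\operatorname{Fit}(Y,Q)-\bar X_{(Q)}\|\le tb+\nu.\tag{10}$$

Both remaining claims follow from (10) and the triangle inequality in $\mathbb R^2$.

(ii) Here $d_j^2=b^2+a^2$. Put $\beta=\sqrt2\,(\varphi(3k)d_{j-1}+\epsilon)$. By (4), $\omega^j\sqrt{1+U_{2k}}\le1+\delta$. Since also $\epsilon\le\nu$ and $\sqrt2\,t\le1$, (10) gives $b\le\beta+\sqrt2\,\delta\nu$ and $a\le t\beta+(1+\delta)\nu$. Therefore

$$d_j\le\beta\sqrt{1+t^2}+\nu\sqrt{1+2\delta+3\delta^2}\le\frac{\beta}{\sqrt{1-\delta^2}}+\frac{\nu}{1-\delta},$$

because $(1-\delta)^{-2}=1+2\delta+3\delta^2+\cdots$. This is (8).

(iii) Lemma 1 with $V=W^j$ and $Z=\bar X_{(Q)}$ gives $\|X^j-\bar X_{(Q)}\|\le\sqrt3\,a$. Since $X^j$ vanishes outside $Q$,

$$d_j\le\sqrt{b^2+3(tb+\nu)^2}\le b\sqrt{1+3t^2}+\sqrt3\,\nu .$$

As $b\le\sqrt2\,p$ and $1+3t^2=(1+2\delta^2)/(1-\delta^2)$, this proves (9). ∎

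### C. Proof of the Main Results

*Proof of Theorem 1:* Since $d_0=\|\bar X\|$, it suffices to show that $\mu<1$ and $d_j\le\mu d_{j-1}+\xi\epsilon$. Summing a geometric series then gives (3). We compare Theorem 2 with Table I.

For Algorithm 1, both conditions say that $\mu=2\varphi(3k)<1$. The recursion follows from (7), using $\omega^j\le1/(1-L_k)$ for SNIHT.

For Algorithm 2, both conditions say that $3\varphi(3k)^2<1$. Hence (8) applies, and $2\varphi(3k)^2+\varphi(2k)^2<1$ gives $\mu<1$. In (8), the coefficient of $d_{j-1}$ is $\mu$. The two coefficients of $\epsilon$ are at most the two respective terms of $\xi$.

For Algorithm 3, take $\omega=1$, so that $\varphi(s)=R_s$ and $\delta=R_{4k}$. The condition is equivalent to $12\delta^4+5\delta^2<1$, which gives $\mu<1$ and $\delta<1/2$. The first term of (9) is at most

$$\mu\,d_{j-1}+\sqrt{1+3\delta^2}\,\sqrt{\frac{2(1+U_{4k})}{1-\delta^2}}\;\epsilon,$$

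and this coefficient of $\epsilon$ is one of the three terms of $\xi$. The other two terms of $\xi$ sum to at least $\sqrt3+1$. They cover the second term of (9), which is at most $\sqrt6\,\epsilon$ because $L_{3k}<1/2$. ∎

*Proof of Corollary 1:* Here $X=X_{(T)}$ and $\tilde E=0$, so the error bound is (3). If a nonzero row of $X$ lies outside $\operatorname{supp}(X^j)$, then $\|X^j-X\|$ is at least the norm of that row. This proves the inclusion. The equality case follows from $|\operatorname{supp}(X^j)|\le k$. ∎
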